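# The Cost of any-order Shapley Interactions: A Square-Root Law and Matching Bounds for every Cardinal Interaction Index

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shapley interaction of order $s$ averages discrete derivatives, each of which involves $2^s$ model evaluations. We determine how many evaluations are needed to approximate all interactions of order $s$ among $d$ features, up to an $\varepsilon$-fraction of the total interaction mass of the game. To every cardinal interaction index (CII) we assign an explicit exponent $E$. A fixed list of $(2^E/\varepsilon)^{O(1)}\log 2d$ coalitions suffices for all games, and every adaptive randomized method needs $2^{\Omega(E)}$ evaluations. At fixed accuracy, the Shapley interaction index and the top-order Shapley Taylor and Faithful indices have $E=\Theta(\sqrt s)$. In particular, approximating all $2^d$ Shapley interactions takes $2^{\Theta(\sqrt d)}$ evaluations. At high accuracy these indices separate: the first costs $\varepsilon^{-\Theta(s)}$, and the other two cost $\varepsilon^{-\Theta(1)}$. At fixed accuracy, all large interactions can also be listed in time $\mathrm{poly}(d)\,(2s)^{O(\sqrt s)}$.

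## 1 Introduction

The Shapley value has several extensions to groups of features. They include the Shapley Interaction Index (SII) [2], the Shapley Taylor Interaction index (STI) [3], the Faithful Shapley Interaction index (FSI) [4] and n-Shapley Values (n-SII) [5]. All of them are CIIs. Fumagalli et al. [1] observed that one estimator, SHAP-IQ, applies to this whole class. It weights an evaluation at a coalition $T$ by a number that depends only on $|T|$ and $|T\cap S|$, so that each evaluation serves every interaction $S$.

Their work raises three questions. How must the budget grow with the order? Are some indices inherently more expensive than others? Could a different kind of algorithm do much better?

We answer these questions when the error is measured relative to the *mass* of the game, that is, the sum of the absolute values of its Möbius coefficients. The cost turns out to be subexponential in the order and to depend strongly on the index. It is attained, up to polynomial factors, by SHAP-IQ with different, deliberately biased weights.

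**Contribution.**

- For every CII we construct an approximate representation with small weights (Theorem 4.2). It yields one list of coalitions that works for all games and all interactions of a given order (Theorem 4.3).
- We prove a matching lower bound for every CII, against all adaptive randomized algorithms (Theorem 4.4).
- We evaluate the bounds for the common indices. This gives the square-root law and separates STI and FSI from SII, and SII from n-SII (Corollaries 4.5 and 4.6).
- We find all large interactions without enumerating the $\binom ds$ candidates (Theorem 4.7).

## 2 Related Work

SHAP-IQ has been refined by stratification [7], regression [8] and proxy models [9]. The variance bounds for SII in [7, 9] contain factors $d^{\Theta(s)}$. Query bounds for first-order values are given in [10]. Uribarri and Matakos [11] prove lower bounds for *exact* interactions of games of bounded order. Sparse Möbius transforms [12, 13] recover games with few nonzero coefficients. We assume neither bounded order nor sparsity.

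The closest work is on approximate inclusion-exclusion. Linial and Nisan [14] and Kahn, Linial and Samorodnitsky [15] showed that intersections of about $\sqrt n$ out of $n$ events approximately determine their union. A recent preprint [16] shows that exponentially many queries in $\sqrt n$ are needed for one union, even with adaptivity and randomization. The square root for a *single* score is therefore due to this literature. The same polynomials give $d^{O(\sqrt s)}$ algorithms for all $s$-way marginals [17]. What is new here is the cost of *all* scores of an *arbitrary* CII: its logarithmic dependence on $d$ for the common indices, its dependence on the weights, and the search algorithm.

We use polynomials from quantum search [19, 20] and the dual polynomial of [21]. Our lower bound adapts a folklore random restriction argument, described in [18]. Damping a polynomial outside its range is a technique used by Sherstov [22]. Biased linear estimators with small weights appear in population recovery [23]. Our search follows the prefix scheme of Goldreich–Levin and Kushilevitz–Mansour [24, 25], with a semidefinite program in place of Parseval's identity.

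## 3 Cardinal Interaction Indices and the Mass of a Game

**Notations.** A game is a function $\nu:\mathcal P(D)\to\mathbb R$ with $D=\{1,\dots,d\}$. The sets $S,T,Q$ have sizes $s,t,q$, and $1\le s\le d$. We write $[j]=\{1,\dots,j\}$ and $\log=\log_2$. All implicit constants are absolute.

**Definition 3.1 (CII [2]).** A CII of order $s$ with real weights $m_s(t)$ is
$$I(S)=\sum_{T\subseteq D\setminus S}m_s(t)\,\delta_S^\nu(T),\qquad \delta^\nu_S(T)=\sum_{X\subseteq S}(-1)^{s-|X|}\nu(T\cup X).$$

Every game has a unique Möbius expansion $\nu(T)=\sum_Q a_Q\mathbf 1(Q\subseteq T)$. The discrete derivative of $\mathbf 1(Q\subseteq\cdot)$ at $T$ is $\mathbf 1(S\subseteq Q\subseteq S\cup T)$. Hence
$$I(S)=\sum_{Q\supseteq S}a_Q\,w(q-s),\qquad w(u):=\sum_{t=u}^{d-s}\binom{d-s-u}{t-u}m_s(t).\tag{1}$$
We call $w$ the *multiplier* of the index, and we scale a nonzero index so that $\max_u|w(u)|=1$.

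A *mixture index* has weights $m_s(t)=\int p^t(1-p)^{d-s-t}\,d\pi(p)$ for a probability measure $\pi$ on $[0,1]$, cf. [6]. Its multiplier is $w(u)=\int p^u\,d\pi(p)$.

| Index | $\pi$ | $w(u)$ |
|---|---|---|
| SII | uniform | $1/(u+1)$ |
| top-order STI | $\mathrm{Beta}(1,s)$ | $\prod_{i=1}^{s} i/(u+i)$ |
| top-order FSI | $\mathrm{Beta}(s,s)$ | $\prod_{i=s}^{2s-1} i/(u+i)$ |
| Banzhaf | point mass at $1/2$ | $2^{-u}$ |
| Möbius (also lower-order STI) | point mass at $0$ | $\mathbf 1(u=0)$ |

**Definition 3.2 (Mass and cost).** The mass of a game is $\|\nu\|:=\sum_Q|a_Q|$, a norm studied in [26]. The cost $K^*(\varepsilon)$ is the least worst-case number of evaluations of an adaptive randomized algorithm with the following guarantee. For each game with $\|\nu\|\le1$, with probability at least $2/3$, all its estimates of order $s$ have error at most $\varepsilon$.

At maximum order $d$, the indices STI, FSI and n-SII all equal the Möbius transform. The mass is thus the total size of the complete explanation, and by (1) it bounds every score of every order.

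The weaker normalization $\max_T|\nu(T)|\le1$ does not allow a subexponential cost. For a hidden $X\subseteq S$, the game $\mathbf 1(T\cap S=X)$ has score $\pm1$ under every mixture index, and $\Omega(2^s)$ evaluations are needed to distinguish it from zero.

**Remark 3.3 (Games of small mass).** The sum of unanimity models in the experiments of [1] have $a_Q\ge0$, so $\|\nu\|=\nu(D)$.

One may also pass to $\nu^*(T):=\nu(D\setminus T)$, which multiplies SII, top-order FSI and Banzhaf scores by $(-1)^s$. Coverage games, including max pooling of nonnegative values, satisfy $\|\nu^*\|\le2\nu(D)$.

A softmax attention head with values $v_i\in[-1,1]$, token removal and one permanent token satisfies $\|\nu^*\|\le 2d+1$. Indeed, its output is the expected value of the first present token in a random order $i_1,i_2,\dots$, drawn without replacement according to the softmax weights. That value is $v_{i_1}+\sum_k(v_{i_{k+1}}-v_{i_k})\mathbf 1(i_1,\dots,i_k\text{ absent})$. The bound extends to averages of any number of heads.

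## 4 The Cost of Approximating any-order CIIs

This section states the results. The proofs are in the appendix.

### 4.1 The Exponent of a CII

For an integer $u\ge1$, define the window $J_u:=\{0,\dots,u\}$ if $u\le2s$, and $J_u:=\{\lceil u/4\rceil,\dots,u\}$ otherwise. Let $\deg_\varepsilon(w;J)$ be the least degree of a polynomial within $\varepsilon$ of $w$ on $J$. Constants have degree zero.

**Definition 4.1 (Exponent).** For $0<\varepsilon\le1/2$, let $E=E(\varepsilon):=\max\{E_{\rm in},E_{\rm out}\}$, where
$$E_{\rm in}:=\max_{\substack{0\le u\le d-s\\ |w(u)|\ge2\varepsilon}}\min\Big\{s,\sqrt{s\log\tfrac{|w(u)|}{\varepsilon}}\Big\}\,\log\Big(2+\frac us\Big),$$
$$E_{\rm out}:=\max_{1\le u\le d-s}\deg_\varepsilon(w;J_u)\,\log\Big(2+\frac su\Big).$$
If $d=s$, then $E_{\rm out}:=0$.

By (1), an estimator has two tasks. Inside $S$, it must test whether $S\subseteq Q$. Outside $S$, it must apply $w$ to $|Q\setminus S|$. Each part of $E$ is the polynomial degree of one task, multiplied by the logarithmic cost of guessing one relevant feature. The exponent can be computed from the weights by linear programs of size $O(d)$.

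### 4.2 Matching Upper and Lower Bounds

**Theorem 4.2 (Representation with small weights).** For every CII and $0<\varepsilon\le1/2$ there are a number $1\le M\le(2^E/\varepsilon)^{O(1)}$, a distribution $P(T)$ that depends only on $t$, and weights $|\Gamma(t,k)|\le M$, such that
$$\Big|I(S)-\mathbb E_{T\sim P}\big[\nu(T)\,\Gamma(t,|T\cap S|)\big]\Big|\le14\,\varepsilon\|\nu\|$$
for all games $\nu$ and all $S$ of size $s$. Moreover, $P(Q\subseteq T)\le e^{-q/M}$ for all $Q$.

Sampling $T_1,\dots,T_K\sim P$ independently gives an estimator of the same form as SHAP-IQ:
$$\hat I(S):=\frac1K\sum_{k=1}^K\nu(T_k)\,\Gamma(t_k,|T_k\cap S|).$$

**Theorem 4.3 (Upper bound).** For some $K\le(2^E/\varepsilon)^{O(1)}\log 2d$, with probability at least $0.99$,
$$|\hat I(S)-I(S)|\le17\,\varepsilon\|\nu\|\quad\text{simultaneously for all games $\nu$ and all $S$ of size $s$.}$$

A good list of coalitions can therefore be fixed once, and the estimator does not need to know $\|\nu\|$.

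**Theorem 4.4 (Lower bound).** There is an absolute constant $c>0$ such that every CII satisfies $K^*(c\varepsilon)\ge c\,2^{cE(\varepsilon)}$ for all $0<\varepsilon\le1/2$.

For $\varepsilon\le c/2$, the two theorems combine to
$$c\,2^{\,cE(\varepsilon/c)}\ \le\ K^*(\varepsilon)\ \le\ \big(2^{E(\varepsilon/17)}/\varepsilon\big)^{O(1)}\log 2d.$$
No positivity or regularity of the weights is assumed. The construction uses only the multiplier $w$. It therefore also covers lower-order FSI scores, which were out of reach in [1] but whose multiplier is known [4, Theorem 19].

### 4.3 The Cost of SII, STI, FSI and n-SII

In this subsection, $\varepsilon$ is below a sufficiently small absolute constant. Put $L:=\log(1/\varepsilon)$ and $\Lambda:=\max\{0,\log\frac1{s\varepsilon}\}$.

**Corollary 4.5 (Square-root law).** Let $d\ge s+1/\varepsilon$. For top-order STI, top-order FSI, Banzhaf and Möbius scores,
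$$\log K^*(\varepsilon)=\Theta\big(\sqrt{sL}+L+\log\log d\big).$$
For SII,
$$\log K^*(\varepsilon)=\Theta\big(\sqrt{sL}+L+\log\log d+\Lambda\min\{s,\sqrt{s\Lambda}\}\big).$$
In the upper bounds, $d$ enters $K^*$ only through one factor $\log d$.

Once $L\ge2s$, the dependence on the accuracy is $\varepsilon^{-\Theta(s)}$ for SII and $\varepsilon^{-\Theta(1)}$ for the other four indices. A *single* score of any mixture index costs only $2^{O(\sqrt{sL}+L)}$ (Remark B.1). For STI and FSI, reusing evaluations thus delivers all scores at a cost polynomial in this bound, times $\log d$. For SII, no algorithm achieves this.

**Corollary 4.6 (All orders, and n-SII).**

1. Choose any mixture index for each order $1,\dots,d$, and let $L\le d$. Then $2^{\Theta(\sqrt{dL})}$ evaluations are necessary and sufficient to approximate all $2^d-1$ scores within $\varepsilon\|\nu\|$.
2. For $d\ge s+3$, the order-$s$ scores of n-SII with maximum order $s+1$ need $(d/s)^{\Omega(\sqrt s)}$ evaluations, already at constant accuracy.

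The aggregation that makes SII efficient thus turns a logarithmic dependence on $d$ into a polynomial one.

### 4.4 Finding the Large Interactions

Computing $\hat I(S)$ for every $S$ still takes $\binom ds$ steps. If only the large scores are wanted, this can be avoided.

**Theorem 4.7 (Search).** Consider a mixture index with $w(u)\le1/(u+1)$ for all integers $u\ge0$, whose measure $\pi$ can be sampled. This includes the five indices in the table. There is a randomized algorithm with running time
$$\mathrm{poly}(d)\cdot(2s)^{\sqrt s\,\mathrm{poly}(1/\varepsilon)}$$
that has the following guarantee for every game with $\|\nu\|\le1$. With probability at least $2/3$, it lists every $S$ of size $s$ with $|I(S)|\ge\varepsilon$, and none with $|I(S)|<\varepsilon/2$.

For small fixed $\varepsilon$, the games in the proof of Theorem 4.4 show that this task needs $2^{\Omega(\sqrt s)}$ evaluations.

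## 5 Limitations

The guarantees are relative to the mass, which can be exponentially larger than the range of a game. The constants in the exponents are not optimized, and we claim no practical gain at small orders. The lower bound uses Möbius coefficients of both signs. For lower-order FSI, we have not evaluated $E$ in closed form. The search algorithm loses a factor $\log s$ in the exponent.

## 6 Conclusion

One exponent, computed from the weights, governs the cost of approximating any CII relative to the mass of the game. A non-adaptive weighted sum of the SHAP-IQ form attains it up to a constant factor. For the common indices at fixed accuracy, the exponent grows like the square root of the order. The choice of axioms also has a provable price: SII is more expensive than STI and FSI at high accuracy, and n-SII is more expensive than SII in high dimension.

**Future work.** It is open whether the additional term for SII persists in full on games with nonnegative coefficients. It is also open whether the search can run in time polynomial in $d$, the optimal budget and the output size.

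# Appendix

Appendix A collects known facts about polynomials and defines our cutoff functions. Appendix B proves the results in the order of the main text.

## A Polynomials and Exponential Sums

**Fact A.1 ([19, 20]).** For integers $n,\ell\ge1$, the indicator of any subcube of $\{0,1\}^n$ is within $2^{-\ell}$, at every point, of a function $\chi$ such that both $\chi$ and $1-\chi$ are sums of squares of real polynomials of degree $O(\sqrt{n\ell})$.

Here $\chi$ is the acceptance probability of small-error quantum search. Take the subcube $\{0^n\}$ and average over permutations of the variables. This gives a univariate polynomial $\varphi_{n,\ell}$ of degree at most $\min\{n,C_0\sqrt{n\ell}\}$, for an absolute constant $C_0$, with
$$0\le\varphi_{n,\ell}(y)\le1,\qquad|\varphi_{n,\ell}(y)-\mathbf 1(y=0)|\le2^{-\ell}\qquad(y=0,\dots,n).$$

**Lemma A.2 (cf. [22]).** Let $f$ be a polynomial of degree at most $r\le n$ with $|f|\le1$ on $\{0,\dots,n\}$. Then $f(y)=\sum_{j\le r}c_j\binom yj/\binom nj$ with $\sum_j|c_j|\le3\cdot6^r$.

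*Proof.* The polynomial $\mathbb E f(\mathrm{Bin}(n,x))=\sum_jc_jx^j$ is bounded by $1$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis therefore have absolute value at most $2$. The absolute values of the monomial coefficients of the $i$-th basis polynomial sum to at most $(3+\sqrt8)^i\le6^i$. ∎

A function $\psi$ on the subsets of a set $A$ is *$k$-hidden* if $\sum_R|\psi(R)|=1$ and $\sum_{R\supseteq X}\psi(R)=0$ whenever $|X|<k$.

**Lemma A.3 ([21]).** There is $c_0>0$ with the following property. For $|A|=b\ge1$ and real $\ell\ge1$, there is a $k$-hidden $\psi$ with $k\ge c_0\min\{b,\sqrt{b\ell}\}$ and $\psi(\emptyset)\ge c_02^{-\ell}$.

*Proof.* For $1\le k\le b$, let $\mathcal H$ consist of the subsets of $A$ of size at most $(b-k)/2$. Put
$$\psi(R)=\frac{(-1)^{|R|}}{2^b|\mathcal H|}\Big(\sum_{X\in\mathcal H}(-1)^{|X\cap R|}\Big)^2 .$$
Parseval's identity gives $\sum|\psi|=1$. The square has degree at most $b-k$, so $\psi$ is orthogonal to all polynomials of degree below $k$. By the standard lower bound on binomial tails, $\psi(\emptyset)=|\mathcal H|/2^b\ge2^{-O(1+k^2/b)}$. Take $k=\lceil c'\min\{b,\sqrt{b\ell}\}\rceil$ with a small constant $c'$. ∎

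An *exponential sum* is a finite expression $f(u)=\sum_\lambda\beta_\lambda e^{-\lambda u}$ with *rates* $\lambda\ge0$. Its *weight* is $\sum_\lambda|\beta_\lambda|$, which bounds $|f(u)|$ for $u\ge0$. Under multiplication, rates add and weights are submultiplicative.

For an even integer $N>0$ and $U>0$, define the cutoff
$$H_U(u):=\mathbb P\big(\mathrm{Bin}(N,e^{-u/U})\ge N/2\big).$$
It is an exponential sum of weight at most $3^N$ with rates in $[N/(2U),N/U]$, and it is nondecreasing in $U$. With $\tau:=e^{-N/50}$, Hoeffding's inequality gives
$$H_U(u)\ge1-\tau\ \text{ for }u\le U/2,\qquad H_U(u)\le\tau\ \text{ for }u\ge U.\tag{2}$$

## B Proofs

### B.1 Proof of Theorem 4.2

In this proof, $L:=\lceil\log(1/\varepsilon)\rceil$ and $B:=E+L$. Since $\max|w|=1$, the definition of $E_{\rm in}$ implies
$$E\ge\min\{s,\sqrt{s\log(1/\varepsilon)}\}\ge\sqrt s,\qquad |w(u)|\ge2\varepsilon\ \Longrightarrow\ u\le s2^E.\tag{3}$$

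By linearity, it suffices to treat the games $\mathbf 1(Q\subseteq\cdot)$. With $y=|S\setminus Q|$ and $u=|Q\setminus S|$, such a game has score $\mathbf 1(y=0)\,w(u)$. Steps 1 to 3 approximate this function, and Step 4 turns the approximation into sampling weights.

**Step 1: one window.** Let $1\le U\le d-s$. We construct an exponential sum $f_U$ of weight $2^{O(B)}$, with rates at most $O(B)/s$, that is within $2\varepsilon$ of $w$ on $J_U$.

Write $J_U=\{U-b,\dots,U\}$, so that $U/2\le b\le U$, and put $\bar U=\max\{U,s\}$. Let $f$ be a polynomial of degree $k=\deg_\varepsilon(w;J_U)\le b$ that is within $\varepsilon$ of $w$ on $J_U$. Apply Lemma A.2 to $y\mapsto f(U-y)/2$ on $\{0,\dots,b\}$. Since $b(b-1)\cdots(b-j+1)\ge(b/e)^j$, we have $|\binom yj|/\binom bj\le(4e\bar U/b)^j$ for complex $|y|\le3\bar U$ and $j\le b$. Hence, for complex $|\zeta|\le2\bar U$,
$$|f(\zeta)|\le6\,(24e\bar U/b)^k\le2^{O(E)},$$
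by the definition of $E_{\rm out}$.

It follows that $z\mapsto f(-\bar U\ln(1-z))$ is analytic and bounded by $2^{O(E)}$ on $|z|\le0.8$. Its $j$-th Taylor coefficient is at most $2^{O(E)}0.8^{-j}$ in absolute value. A Taylor polynomial of degree $O(B)$ therefore has error at most $\varepsilon$ on $|z|\le0.64$. Substitute $z=1-e^{-u/\bar U}$, which lies in $[0,0.64]$ for $0\le u\le U$. This gives $f_U$, because $z^j$ has weight $2^j$ and rates at most $j/s$.

If $U>4s2^E$, then $|w|<2\varepsilon$ on $J_U$ by (3), and we take $f_U=0$ instead.

**Step 2: joining the windows.** We construct an exponential sum $W$ with
$$|W(u)-w(u)|\le3\varepsilon\qquad(u=0,\dots,d-s).\tag{4}$$
If $d=s$, take $W=w(0)$. Otherwise put $U_0=d-s$ and $U_{i+1}=\lceil U_i/2\rceil$, and stop at the first index $i^*$ with $U_{i^*}\le2s$. Then $U_i>s$ for $1\le i\le i^*$. Set $h_0=1$, $h_i=H_{U_i}$ for $1\le i\le i^*$, and $h_{i^*+1}=0$. Define
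$$W:=\sum_{i=0}^{i^*}(h_i-h_{i+1})\,f_{U_i}.$$

The coefficients $h_i-h_{i+1}$ are nonnegative and sum to one. Fix $u$. If $u\notin J_{U_i}$, then either $u>U_i$, or $i<i^*$ and $u<U_i/4\le U_{i+1}/2$. The indices of the first kind form a final segment, and those of the second kind form an initial segment. By telescoping and (2), the coefficients in each segment sum to at most $\tau$. Thus $|W(u)-w(u)|\le2\varepsilon+2\tau\,2^{O(B)}$, where the last factor does not depend on $N$.

We now fix $N=O(B)$ large enough that (4) holds, $\tau\le\varepsilon$, all $f_U$ have rates at most $N/s$, and $N\ge\min\{s,C_0\sqrt{sL}\}$. The last requirement can be met by (3). Only $O(E)$ of the $f_{U_i}$ are nonzero. Hence $W$ has weight $2^{O(B)}$ and rates at most $2N/s$.

**Step 3: matching accuracy to scale.** Testing $y=0$ accurately is expensive when $u$ is large, so we do it only where $w$ is large. Put $\varphi_{s,0}=0$, and for $\ell=1,\dots,L$ let
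$$\Delta_\ell:=\varphi_{s,\ell}-\varphi_{s,\ell-1},\qquad V_\ell:=\max\big(\{s\}\cup\{u\le d-s:|w(u)|\ge2^{(\ell+1)/2}\varepsilon\}\big).$$
Then $|\Delta_\ell|\le2^{1-\ell}$ on $\{0,\dots,s\}$. The degree $r_\ell$ of $\Delta_\ell$ is at most $\min\{s,C_0\sqrt{s\ell}\}\le N$. Furthermore,
$$r_\ell\log(8V_\ell/s)=O(E).\tag{5}$$
For $V_\ell=s$ this follows from (3). Otherwise $u=V_\ell$ is admissible in $E_{\rm in}$, with $\log(|w(u)|/\varepsilon)\ge(\ell+1)/2$.

Define
$$F(y,u):=\sum_{\ell=1}^L\Delta_\ell(y)\,H_{2V_\ell}(u)\,W(u).$$
We have $(1-H_{2V_\ell}(u))\,|w(u)|\le2^{(\ell+1)/2}\varepsilon$. This follows from (2) if $u\le V_\ell$, and from the definition of $V_\ell$ otherwise. Since $\sum_\ell\Delta_\ell=\varphi_{s,L}$, inequality (4) gives
$$|F(y,u)-\mathbf 1(y=0)w(u)|\le\varepsilon+\sum_{\ell\ge1}2^{1-\ell}\big(3+2^{(\ell+1)/2}\big)\varepsilon\le14\varepsilon.\tag{6}$$

**Step 4: sampling weights.** Write $H_{2V_\ell}(u)W(u)=\sum_\lambda\beta_{\ell,\lambda}e^{-\lambda u}$. The rates lie in $[N/(4V_\ell),\,3N/s]$, and $Z:=\sum_{\ell,\lambda}|\beta_{\ell,\lambda}|\le2^{O(B)}$. If $Z=0$, take $T=\emptyset$ and $\Gamma=0$. Otherwise expand $\Delta_\ell(y)=\sum_jc_{\ell,j}\binom yj/\binom sj$ by Lemma A.2.

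Let $T$ contain each feature independently with probability $x=e^{-\lambda}$. Then
$$\mathbb P\big(Q\subseteq T,\ |S\setminus T|=j\big)=\binom yj(1-x)^jx^{s-j}\,x^u.$$
Put $g_{\ell,\lambda}(j):=c_{\ell,j}\big/\big(\binom sj(1-x)^jx^{s-j}\big)$ for $j\le r_\ell$, and zero otherwise. It follows that
$$\mathbb E\big[\mathbf 1(Q\subseteq T)\,g_{\ell,\lambda}(|S\setminus T|)\big]=\Delta_\ell(y)\,e^{-\lambda u}.\tag{7}$$

The bounds on the rates give $x^{-s}\le e^{3N}$ and $1-x\ge\min\{N/(8V_\ell),1/2\}$. For $1\le j\le r_\ell\le\min\{s,N\}$, we therefore have
$$\binom sj(1-x)^j\ge\Big(\frac{s(1-x)}j\Big)^j\ge\Big(\frac s{8V_\ell}\Big)^j .$$
By Lemma A.2 and (5), $|g_{\ell,\lambda}|\le2^{O(B)}$.

Now draw $(\ell,\lambda)$ with probability $|\beta_{\ell,\lambda}|/Z$, and then draw $T$ as above. Let $P$ be the law of $T$, and put
$$\Gamma(t,|T\cap S|):=\mathbb E\big[Z\,\mathrm{sign}(\beta_{\ell,\lambda})\,g_{\ell,\lambda}(|S\setminus T|)\ \big|\ T\big].$$
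This is well defined, because the conditional law of $(\ell,\lambda)$ given $T$ depends only on $t$. We have $|\Gamma|\le2^{O(B)}$. By (7), $\mathbb E[\mathbf 1(Q\subseteq T)\Gamma]=F(y,u)$, so (6) gives the error bound. Finally, all rates are at least $1/(4s2^E)\ge2^{-O(B)}$ by (3), which gives the bound on $P(Q\subseteq T)$. ∎

### B.2 Proof of Theorem 4.3

Let $q_0=\lceil M\ln(M/\varepsilon)\rceil$, so that $P(Q\subseteq T)\le\varepsilon/M$ for $q\ge q_0$. Consider two conditions on the sample.

1. For all $S$ of size $s$ and all $Q$ with $q\le q_0$, the sample mean of $\mathbf 1(Q\subseteq T)\Gamma(t,|T\cap S|)$ is within $\varepsilon$ of its expectation.
2. Each $Q$ with $q=q_0$ is contained in at most a fraction $2\varepsilon/M$ of the sampled coalitions.

These consist of at most $2(d+1)^{s+q_0}$ events. By Hoeffding's inequality, they all hold with probability at least $0.99$ for some $K=O((M/\varepsilon)^2(s+q_0)\log2d)$. This has the claimed form, as $s\le E^2$.

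If $q>q_0$, apply condition 2 to a subset of $Q$ of size $q_0$. The sample mean is then at most $2\varepsilon$ in absolute value, and its expectation is at most $\varepsilon$ in absolute value. Together with Theorem 4.2, the error is at most $17\varepsilon$ on every game $\mathbf 1(Q\subseteq\cdot)$. Linearity finishes the proof. ∎

### B.3 Proof of Theorem 4.4

**Hiding a game.** Fix $G\subseteq D$ of size $n$, and a $k$-hidden function $\psi$ on a set of size $b\le n$. For a uniformly random $b$-subset $A\subseteq G$, transfer $\psi$ to $A$ and put
$$\nu_A(T):=\sum_{R\subseteq A}\psi(R)\,\mathbf 1(G\setminus R\subseteq T).$$
Then $\|\nu_A\|=1$ and $\nu_A(T)=\sum_{G\setminus T\subseteq R\subseteq A}\psi(R)$. This vanishes unless $G\setminus T\subseteq A$ and $|G\setminus T|\ge k$. For each fixed $T$, it is therefore nonzero with probability at most $(b/n)^k$.

Suppose that every $\nu_A$ has a score of absolute value greater than $2c\varepsilon$. We claim that
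$$K^*(c\varepsilon)\ge\tfrac13(n/b)^k.\tag{8}$$
Run an algorithm with budget $K$ on the zero game and on $\nu_A$, with the same random choices. The queries of the first run do not depend on $A$. The two runs thus differ with probability at most $K(b/n)^k$. If they agree, at least one output is wrong. Each is wrong with probability at most $1/3$, so $K(b/n)^k\ge1/3$, which is (8).

**The bound for $E_{\rm in}$.** Let $u$ attain the maximum, and put $\ell=\log(|w(u)|/\varepsilon)\ge1$. Take $n=s+u$, $b=\lceil s/2\rceil$, and $\psi$ from Lemma A.3. Choose $S$ of size $s$ with $A\subseteq S\subseteq G$. Only $R=\emptyset$ satisfies $S\subseteq G\setminus R$, so
$$|I(S)|=\psi(\emptyset)\,|w(u)|\ge c_0\varepsilon .$$
We have $k\ge\frac{c_0}2\min\{s,\sqrt{s\ell}\}$. We also have $\log(n/b)\ge\frac12\log(2+u/s)$, unless $(s,u)=(1,0)$, in which case $E_{\rm in}=1$. For small $c$, (8) gives $K^*(c\varepsilon)\ge c2^{cE_{\rm in}}$ in both cases.

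**The bound for $E_{\rm out}$.** Assume $E_{\rm out}>0$, and let $u$ attain the maximum. Write $J_u=\{u-b,\dots,u\}$ and $k=\deg_\varepsilon(w;J_u)\ge1$. By linear programming duality, there is a function $\psi_0$ on $\{0,\dots,b\}$ that is orthogonal to all polynomials of degree below $k$ and satisfies
$$\sum_j|\psi_0(j)|=1,\qquad\sum_j\psi_0(j)\,w(u-j)>\varepsilon .$$
Put $\psi(R)=\psi_0(|R|)/\binom b{|R|}$. This function is $k$-hidden, because $\sum_{R\supseteq X}\psi(R)=\sum_j\psi_0(j)\binom j{|X|}/\binom b{|X|}$.

Take $n=s+u$. Since $b\le u$, we can choose $S\subseteq G\setminus A$ of size $s$. Then $I(S)=\sum_R\psi(R)w(u-|R|)>\varepsilon$. If $u\le2s$, then $n/b=1+s/u\ge3/2$. If $u>2s$, then $n/b\ge4/3$. In both cases $\log(n/b)\ge\frac14\log(2+s/u)$, and (8) gives $K^*(c\varepsilon)\ge\frac132^{E_{\rm out}/4}$. ∎

### B.4 Proofs of Corollaries 4.5 and 4.6

Write $\rho(x)=\min\{s,\sqrt{sx}\}$. Note that $\rho(L)+L=\Theta(\sqrt{sL}+L)$. A mixture index has $w(0)=1$, so $E_{\rm in}\ge\rho(L)$.

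**Every mixture index has $E_{\rm out}=O(\sqrt{sL}+L)$.** For $u\le2s$, consider
$$v\mapsto\mathbb E_{p\sim\pi}\,\mathbb E\,\varphi_{u,\lceil L\rceil}\big(\mathrm{Bin}(v,1-p)\big).$$
This is a polynomial of degree $O(\sqrt{uL})$ in $v$, and it is within $\varepsilon$ of $w$ on $J_u$. Also $\sqrt u\log(2+s/u)=O(\sqrt s)$.

For $u>2s$, we use that $w(z)=\int_{(0,1]}p^z\,d\pi$ is analytic and bounded by $1$ for $\mathrm{Re}\,z>0$. Its Taylor polynomial at $u$ of degree $O(L)$ has error at most $\varepsilon$ on $|z-u|\le3u/4$, which contains $J_u$.

**$E_{\rm in}$ for STI, FSI, Banzhaf and Möbius.** All four multipliers satisfy $w(u)\le(1+\frac u{2s})^{-s}$. An admissible $u$ therefore has $\log(2+u/s)\le1+L/s$. Hence $E_{\rm in}\le\rho(L)+L$.

**$E_{\rm in}$ for SII.** The terms with $u\le s$ are at most $2\rho(L)$. An admissible $u>s$ forces $\Lambda\ge1$, $\log(w(u)/\varepsilon)\le\Lambda$ and $\log(2+u/s)\le2\Lambda$. Thus $E_{\rm in}\le2\rho(L)+2\Lambda\rho(\Lambda)$ for all $d$.

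Conversely, let $d\ge s+1/\varepsilon$. If $\Lambda\ge2$, then $u=\lfloor s2^{\Lambda/2}\rfloor-1\le d-s$ satisfies $w(u)/\varepsilon\ge2^{\Lambda/2}$ and $2+u/s\ge2^{\Lambda/2}$. This gives $E_{\rm in}\ge\frac\Lambda2\rho(\frac\Lambda2)$. If $\Lambda<2$, then $\Lambda\rho(\Lambda)\le2\rho(L)$. Altogether,
$$E_{\rm in}=\Theta\big(\rho(L)+\Lambda\rho(\Lambda)\big).$$

**The terms $\log\log d$ and $L$.** For $d\ge s+1/\varepsilon$, there are at least $d$ games $\mathbf 1(Q\subseteq\cdot)$ with $q=s$. Accurate scores identify $Q$, and each evaluation has two possible answers. Hence $2^{K^*}\ge\frac23d$.

Next, fix $n=\lfloor1/(3\varepsilon)\rfloor$ sets of size $s$, and give each a coefficient in $\{0,1/n\}$. Accurate scores identify all coefficients, and each evaluation has at most $n+1$ possible answers. Hence $(n+1)^{K^*}\ge\frac232^n$, so $\log K^*=\Omega(L)$.

For small $\varepsilon$, replacing $\varepsilon$ by $\varepsilon/17$ or $\varepsilon/c$ changes the expressions above only by constant factors. Theorems 4.3 and 4.4 now yield Corollary 4.5.

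**All orders.** A mixture index has $E_{\rm in}\le\sqrt{sL}\log(2+d/s)=O(\sqrt{dL})$ at every order. Combining the $d$ lists from Theorem 4.3 gives the upper bound. Theorem 4.4 with $s=d$ gives the lower bound.

**n-SII.** With maximum order $s+1$, the score of $S$ is $I^{\rm SII}(S)-\frac12\sum_{i\notin S}I^{\rm SII}(S\cup\{i\})$ [5]. Thus $w(0)=1$, and $w(u)=\frac1{u+1}-\frac12$ for $u\ge1$. Since $|w(d-s)|\ge1/4$, we obtain $E(\varepsilon')\ge\sqrt s\log(1+d/s)$ for all $\varepsilon'\le1/8$. Theorem 4.4 completes the proof. ∎

**Remark B.1 (A single score).** Draw $p\sim\pi$, and let $Z$ contain each feature outside $S$ independently with probability $1-p$. Then $I(S)=\mathbb E\sum_Qa_Q\mathbf 1(S\subseteq Q)\mathbf 1(Q\cap Z=\emptyset)$. Replace $\mathbf 1(S\subseteq Q)$ by $\varphi_{s,\lceil L\rceil}(|S\setminus Q|)$ and apply Lemma A.2. Up to an error $\varepsilon\|\nu\|$, the score equals $\sum_jc_j\,\mathbb E\,\nu(D\setminus(Z\cup X_j))$, where $X_j$ is a uniform $j$-subset of $S$. Since $|\nu|\le\|\nu\|$, a sample of size $2^{O(\sqrt{sL}+L)}$ estimates this sum within $\varepsilon\|\nu\|$. This is classical approximate inclusion-exclusion [14, 15] combined with sampling.

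### B.5 Proof of Theorem 4.7

For FSI, the hypothesis holds because $w(u)=\prod_{i=0}^{u-1}\frac{s+i}{2s+i}\le\prod_{i=0}^{u-1}\frac{1+i}{2+i}$. For the other four indices it is immediate from the table.

We may assume $\varepsilon\le1$. Put
$$\eta=\varepsilon/20,\quad v=\lceil1/\eta\rceil,\quad n=\lceil(v+1)(s+v)/\eta\rceil,\quad\ell=\lceil\log(1/\eta)\rceil .$$
Then $w(v)\le\eta$. Let $\mathcal C$ be the set of all functions $\chi$ on subsets of $[n]$ such that $\chi$ and $1-\chi$ are sums of squares, with the degree bound $r=O(\sqrt{n\ell})$ of Fact A.1. The set $\mathcal C$ is convex, and its members take values in $[0,1]$.

**The value of a prefix.** Let $X\subseteq[j]$ with $|X|\le s$. Draw $p\sim\pi$. Let $Z$ contain each element of $[j]\setminus X$ independently with probability $1-p$, and let $h:D\to[n]$ be an independent uniformly random map. Define
$$\Phi_j(X):=\mathbb E\max_{\chi\in\mathcal C}\Big|\sum_Qa_Q\,\varphi_{s,\ell}(|X\setminus Q|)\,\mathbf 1(Q\cap Z=\emptyset)\,\chi\big(h(Q\setminus[j])\big)\Big| .$$
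The maximum lies in $[0,1]$. It prevents coefficients of opposite signs from cancelling and concealing a large score.

**(a) The maximum is computable.** The factor $\varphi_{s,\ell}(|X\setminus Q|)$ is a polynomial of degree $O(\sqrt{s\ell})$ in at most $s$ indicators $\mathbf 1(i\notin Q)$. The last factor is a polynomial of degree at most $2r$ in the $n$ indicators that $Q\setminus[j]$ misses a given fiber of $h$. Every resulting monomial contributes a term
$$\sum_Qa_Q\mathbf 1(Q\cap Y=\emptyset)=\nu(D\setminus Y)$$
for a known set $Y$. Thus $n^{O(\sqrt{n\ell})}$ evaluations determine the objective as a linear function of $\chi$.

Represent $\chi$ and $1-\chi$ by positive semidefinite Gram matrices in the basis of parity functions of degree at most $r$. Their traces sum to one, and equal multiples of the identity are strictly feasible. The maximum is therefore given by two bounded semidefinite programs, one for each sign. They can be solved within $\eta/2$ in time $n^{O(\sqrt{n\ell})}$.

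**(b) Prefixes of large interactions have large value.** We show that
$$\Phi_j(S\cap[j])\ge|I(S)|-4\eta .\tag{9}$$
Write $X=S\cap[j]$, $S'=S\setminus[j]$ and $Q'=Q\setminus[j]$. For sets $A,Y$, let $\kappa(A,Y)=\mathbf 1(A\subseteq Y)\,p^{|Y\setminus A|}$.

Given $p$ and $h$, the function $\kappa(h(S'),\cdot)$ is an average of subcube indicators. It is thus within $\eta$ of a member of $\mathcal C$. Use this member in the maximum, and replace $\varphi_{s,\ell}$ by the exact indicator. Moving the expectation inside the absolute value and averaging over $Z$ gives
$$\Phi_j(X)\ge\Big|\sum_Qa_Q\,\mathbb E_{p,h}\big[\kappa(X,Q\cap[j])\,\kappa(h(S'),h(Q'))\big]\Big|-2\eta .$$
With $\kappa(S',Q')$ in place of $\kappa(h(S'),h(Q'))$, the sum would equal $I(S)$. Since $\mathbb E\,p^v=w(v)\le\eta$, it suffices to prove
$$\mathbb E_h\big|\kappa(h(S'),h(Q'))-\kappa(S',Q')\big|\le\eta+p^v .$$

Let $Y_0$ consist of $\min\{v,|Q'\setminus S'|\}$ elements of $Q'\setminus S'$. Let $Y_1$ be $Y_0$ together with one element of $S'\setminus Q'$, if there is one. With probability at least $1-(v+1)(s+v)/n\ge1-\eta$, no element of $Y_1$ has the same image as another element of $S'\cup Y_0$. On this event the two values of $\kappa$ coincide if $|Q'\setminus S'|<v$, and otherwise both lie in $[0,p^v]$. This proves (9).

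**(c) Few prefixes have large value.** The triangle inequality and $0\le\chi\le1$ give
$$\Phi_j(X)\le\eta+\sum_{Q\supseteq X}|a_Q|\,w\big(|(Q\cap[j])\setminus X|\big)\le2\eta+\sum_{\substack{Q\supseteq X\\|(Q\cap[j])\setminus X|<v}}|a_Q| .$$
A given $Q$ occurs in the last sum only if $|Q\cap[j]|<s+v$, and then for at most $(s+v+1)^v$ sets $X$. Hence at most $m:=(s+v+1)^v/\eta$ prefixes have $\Phi_j(X)\ge3\eta$.

**The algorithm.** Start with the list $\{\emptyset\}$. For $j=1,\dots,d$, do the following.

1. For each listed $X$, form the candidates $X$ and $X\cup\{j\}$, discarding those of size greater than $s$.
2. Estimate $\Phi_j$ of each candidate within $\eta$, by averaging independent draws computed as in (a).
3. Keep the candidates whose estimate is at least $15\eta$. Abort if there are more than $m$.

Finally, estimate $I(S)$ within $\eta$ for each remaining set of size $s$, as in Remark B.1. Output the sets whose estimate has absolute value at least $15\eta$.

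There are $O(dm)$ estimates. By Hoeffding's inequality, a factor $O(\log(dm))$ in the sample sizes makes all of them accurate with probability at least $2/3$. In that case, (c) prevents an abort. By (9), every prefix of a set with $|I(S)|\ge20\eta$ survives, and this set is output. No set with $|I(S)|<10\eta$ is output.

The running time is $\mathrm{poly}(d,m)\,n^{O(\sqrt{n\ell})}$. Since $n=O(s/\varepsilon^3)$ and $v=O(1/\varepsilon)$, this is the claimed bound. ∎
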